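\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rvol}{rvol}
\DeclareMathOperator{\sopt}{sopt}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\epsilon}

\title{Most column subset selection criteria are NP hard\\
even for Vandermonde matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which criteria for selecting $k$ columns remain hard for real
Vandermonde matrices, where the task is merely to pick $k$ out of $n$ points
on a line. For square submatrices, volume maximization reduces to a minimum
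cut. We show that this is an exception. The following problems are NP hard
for Vandermonde matrices: maximization of the relative volume and the stable
rank; minimization of the two-norm and the Schatten $p$-norms for $p>2$;
minimization of pseudo-inverse norms and condition numbers; and minimization
of the residual in the two-norm and the Frobenius norm. In particular, A- and
E-optimal design are NP hard for polynomial regression in one variable. For
square submatrices and positive nodes, minimizing the condition number in the
induced $q$-norm takes polynomial time for $q=1$, but is NP hard for every
rational $q>1$ and for $q=\infty$. We complement these results with a scheme
that approximates each singular value criterion for square submatrices within
$1+\eps$ in time $\exp(O(\log^3(L/\eps)))$, where $L$ is the input length.
\end{abstract}

\section{Introduction}
Given $n$ points on the real line, how hard is it to find the $k$ points with
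the best conditioned Vandermonde matrix? This is column subset selection for
\begin{equation*}
A=\begin{bmatrix}v(x_1)&\cdots&v(x_n)\end{bmatrix}\in\mathbb{R}^{m\times n},
\qquad v(x)\equiv\begin{bmatrix}1&x&\cdots&x^{m-1}\end{bmatrix}^T .
\end{equation*}

Ipsen and Saibaba \cite{IS}, building on \cite{CM}, show that a long list of
selection criteria is NP hard for general matrices. All of their reductions
work for the same reason: an optimal submatrix reveals whether $A$ has $k$
orthonormal columns. This reason does not apply to a real Vandermonde matrix.
Two columns $v(x)$ and $v(y)$ can be orthogonal only if $xy=-1$, so no three
are mutually orthogonal. Moreover, the matrix has only $n$ parameters, and its
columns are linearly ordered. The volume does become easy to maximize when
$m=k$. One might therefore expect the other criteria to become easy as well.

They do not. Table~\ref{tab} classifies all criteria from \cite[Table 1]{IS}
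for Vandermonde matrices. The classification separates criteria that behave
alike in \cite{IS}, such as volume and relative volume.

Our main device is to offer two nearby candidates for each of several nodes.
We place the nodes so that no single choice is favored on its own, and so that
the interaction among the choices measures the imbalance of a partition of
integers. The resulting gaps are exponentially small. We show that they cannot
be made even inverse polynomial for $m=k$, unless NP has quasi-polynomial time
algorithms.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Quantity&Criterion&NP hard&Definition\\ \hline\hline
Volume&$\max\vol$&No (Proposition~\ref{p_vol})&$\prod_j\sigma_j(C)$\\
&$\max\sopt$&No (Proposition~\ref{p_vol})&$(\vol(C)/\prod_j\|Ce_j\|_2)^{1/k}$\\
&$\max\rvol$&Theorem~\ref{t_rvol}&$\vol(C)/\|C\|_2^k$\\
Norm&$\min\|C\|_F$&No \cite{IS}&\\
&$\min\|C\|_2$, $\|C\|_{(p)}$&Theorem~\ref{t_norm}&\\
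Pseudo-inverse&$\min\|C^\dagger\|_2$, $\|C^\dagger\|_F$, $\|C^\dagger\|_{(p)}$
 &Theorem~\ref{t_pinv}&\\
Condition no.&$\min\kappa_2$, $\kappa_F$, $\kappa_{(p)}$&Theorem~\ref{t_cond}
 &$\|C\|\,\|C^\dagger\|$\\
&$\min\kappa_D$, $\kappa_{D,p}$&Theorem~\ref{t_cond}
 &$\|C\|_F\|C^\dagger\|_2$, $\|C\|_{(p)}\|C^\dagger\|_2$\\
&$\min\kappa_q$, $1<q\le\infty$&Theorem~\ref{t_cond}&$\|C\|_q\|C^{-1}\|_q$\\
&$\min\kappa_1$, positive nodes&No (Proposition~\ref{p_one})&\\
Stable rank&$\max\sr_{(2)}$, $\sr_{(p)}$&Theorem~\ref{t_sr}
 &$\|C\|_{(p)}^p/\|C\|_2^p$\\
Residual&$\min\rho_2$, $\rho_F$&Theorem~\ref{t_res}&$\|(I-CC^\dagger)A\|$\\
\hline
\end{tabular}
\caption{Selecting $k$ columns $C$ from a real $m\times n$ Vandermonde matrix.
`No' stands for a polynomial time algorithm when $m=k$. For $m=k$, the hard
criteria that are functions of the singular values of $C$ have a
quasi-polynomial time approximation scheme (Theorem~\ref{t_apx}).}
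\label{tab}
\end{table}

\subsection{Complexity theory}\label{s_ct}
The input consists of distinct rational nodes, written in binary, and an
integer $k$. The decision problem for a criterion asks whether some $k$
columns attain a value at least as good as a given rational number $b$.
We reduce from the NP complete problem \emph{Partition} \cite{Karp}.
\begin{quote}
\emph{Instance:} Positive integers $w_1,\dots,w_N$, where $N\ge2$.\\
\emph{Question:} Is $\Delta(s)\equiv\sum_j s_jw_j$ equal to zero for some
$s\in\{-1,1\}^N$?
\end{quote}
We set $W\equiv\sum_jw_j$. All reductions follow three conventions.

\paragraph{Small parameters}
A reduction chooses at most four small parameters, in a stated order. Let $t$
be one of them, and let $\ell$ be the bit length of the instance and of all
numbers chosen before $t$. Then $O(t^j)$ denotes a quantity of norm at most
$2^{\poly(\ell)}t^j$ for all $t\le2^{-\poly(\ell)}$, uniformly in the selected
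subset and in all later choices. Our remainders have this form because they
come from spectral perturbation with a gap of at least one, or from Taylor's
theorem for sums of products of polynomially many factors, where the factors
and their first three derivatives are bounded by $2^{\poly(\ell)}$. Hence
`$t$ is sufficiently small' can always be achieved with $\poly(\ell)$ bits, and
the reductions run in polynomial time.

\paragraph{Transversals}
In most reductions the nodes form $k$ \emph{groups}. A group is either a single
\emph{fixed} node, or one of $N$ \emph{pairs} $y_j\pm\eps w_j$. A
\emph{transversal} takes one node from each group, and thus corresponds to a
sign vector $s$. Any other set of $k$ nodes contains both nodes of some pair,
and misses some group entirely.

\paragraph{Gaps}
Each proof shows that, on a family of subsets such as the transversals, a
monotone function of the criterion equals
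\begin{equation}\label{e_gap}
\beta_0+\beta_1(D+e),\qquad |e|\le\tfrac14,
\end{equation}
and that all other subsets are worse. Here $D\ge0$ is an integer that vanishes
for some member of the family if and only if the Partition instance is true,
and smaller $D$ is better. The numbers $\beta_0$ and $\beta_1$ do not depend on
the subset and can be approximated in polynomial time, and $|\beta_1|$ is at
least exponentially small. This proves NP hardness: take for $b$ a rational
approximation to the value of the criterion at $D+e=1/2$.

\subsection{Overview}
We treat the relative volume (Section~\ref{s_rvol}), volume and S-optimality
(Section~\ref{s_vol}), norms (Section~\ref{s_norm}), pseudo-inverse norms
(Section~\ref{s_pinv}), condition numbers (Section~\ref{s_cond}), stable ranks
(Section~\ref{s_sr}) and residuals (Section~\ref{s_res}). The approximation
scheme follows (Section~\ref{s_apx}). The lemmas on which the proofs rely are
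collected at the end (Section~\ref{s_aux}).

\subsection{Contributions}
\begin{enumerate}
\item Every criterion in \cite[Table 1]{IS} other than volume, S-optimality and
the Frobenius norm is NP hard for real Vandermonde matrices. This includes the
two-norm residual, whose entry in that table is blank.
\item Pseudo-inverse norms, condition numbers and residuals remain NP hard for
nodes in $(0,1)$, where $A$ is totally positive, and also after the columns are
normalized. This implies NP hardness of A- and E-optimal design for univariate
polynomial regression (Section~\ref{s_pinv}).
\item For positive nodes, we locate the boundary between easy and hard induced
$q$-norm condition numbers at $q=1$ (Section~\ref{s_cond}).
\item For $m=k$, we give an approximation scheme whose running time is
quasi-polynomial in both the input length and $1/\eps$ (Section~\ref{s_apx}).
\end{enumerate}
Our hardness results use nodes with polynomially many bits. We do not decide
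whether the problems are hard for nodes on a grid of polynomial size, nor
whether they admit a polynomial time approximation scheme (PTAS).

\subsection{Roadmap}
The reductions rest on two mechanisms.
\begin{enumerate}
\item \emph{Ties.} We arrange for two eigenvalues, or two entries of a vector,
to be equal. The larger one then grows in proportion to $|\Delta(s)|$. This
handles the relative volume, the stable ranks and the infinity norm.
\item \emph{Critical points.} We place the nodes at a critical point of the
criterion. For pseudo-inverse norms and residuals, the mixed second derivatives
there collapse to a multiple of $(\gamma_i+\gamma_j)/(y_i-y_j)^2$, with weights
$\gamma_j>0$ that we can prescribe. For geometrically spaced $y_j$ and
$\gamma_j\approx y_j^2$, these quotients are all close to one, so the quadratic
term is essentially $\Delta(s)^2$.
\end{enumerate}

\subsection{Literature}
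We know of no earlier NP hardness result for column selection from Vandermonde
matrices. The closest work is the following.

\paragraph{General matrices}
NP hardness is due to \cite{CM} for the volume, the two-norm, and the two-norm
pseudo-inverse and condition number; to \cite{Shitov} for the Frobenius norm
residual; and to \cite{IS} for most of the remaining criteria. The relative
volume is introduced in \cite{IS}.

\paragraph{Optimal design}
Hardness of A-optimal design for general vectors is shown in \cite{NST}, and
under partition constraints in \cite{BX}. For general matrices with $m=k$,
polynomial time algorithms approximate $\min\|C^{-1}\|_F$ within $\sqrt{k}$
\cite{NST}, and $\min\|C^{-1}\|_2$ within $k$ \cite{LWZ}.

\paragraph{Vandermonde matrices}
Gautschi \cite{Gautschi} studies nodes that minimize the condition number when
the nodes range over a continuum. The condition number of a real Vandermonde
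matrix grows exponentially for every choice of nodes \cite{Beckermann}.

\paragraph{Volume maximization}
Nodes of maximal volume are discrete Fekete points, and are commonly
approximated by greedy algorithms \cite{BDSV}. Emmerich \cite{Emmerich}
minimizes the Riesz energy of $k$ out of $n$ points on a line exactly, by a
minimum cut. Proposition~\ref{p_vol} is that argument with a logarithmic
kernel, and we claim no novelty for it.

\subsection{Assumptions}
The number of rows is $m=ck$ for a fixed integer $c\ge1$. Thus $c=1$ gives
square submatrices, and $c\ge3$ gives the regime of \cite{IS}. Hardness results
hold for every $c$ unless stated otherwise. A set $S$ of $k$ nodes determines a
submatrix $C\in\mathbb{R}^{m\times k}$ with singular values
$\sigma_1(C)\ge\dots\ge\sigma_k(C)>0$. Its \emph{node polynomial} and vector of
\emph{barycentric weights} are
\begin{equation*}
\omega(z)\equiv\prod_{x\in S}(z-x),\qquad
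u\equiv\big(1/\omega'(x)\big)_{x\in S}.
\end{equation*}
We write $\|\cdot\|_{(p)}$ for the Schatten $p$-norm, where $p>2$ is a fixed
integer unless stated otherwise, and $\|\cdot\|_q$ for the vector $q$-norm and
the matrix norm that it induces. The columns of the identity matrix are $e_j$.

\section{Relative volume}\label{s_rvol}
We show that dividing the volume by $\|C\|_2^k$ makes its maximization NP hard.
In the construction, the volume is nearly stationary and the largest singular
value is double.

\begin{theorem}\label{t_rvol}
Relative volume maximization is NP hard for real Vandermonde matrices.
\end{theorem}

\begin{proof}
The small parameters are $\theta,d,\eps$. Let $k=6N+2$, so that $m$ is even.
For $1\le j\le N$ set
\begin{equation*}
y_j\equiv\theta j,\qquad
\frac1{d_j}\equiv\frac1d+\sum_{l\ne j}\frac3{y_j-y_l}
+\sum_{l=1}^N\frac3{y_j+y_l}.
\end{equation*}
For small $d$ we have $d/2<d_j<2d<\theta/2$. The \emph{base set} consists of
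the $k$ nodes
\begin{equation*}
\pm a,\qquad \pm(y_j-d),\quad \pm y_j,\quad \pm(y_j+d_j),\qquad 1\le j\le N,
\end{equation*}
where $a\in[1,k]$ is chosen below. All estimates are uniform in $a$. The
instance arises from the base set by replacing each positive node $y_j$ with
the pair $y_j\pm\eps w_j$. All other nodes are fixed.

\emph{A double eigenvalue.}
Let $H\equiv\sum v(x)v(x)^T$, summed over the base set. By symmetry, $H$ is the
direct sum of a block for the even powers and a block for the odd powers. With
$z\equiv(1,a^2,\dots,a^{m-2})^T$, these blocks are
\begin{equation*}
H_e=6Ne_1e_1^T+2zz^T+O(\theta),\qquad H_o=2a^2zz^T+O(\theta).
\end{equation*}
Let $\lambda_e,\lambda_o$ be their largest eigenvalues. Up to $O(\theta)$,
\begin{equation*}
2\|z\|_2^2+6N/\|z\|_2^2\le\lambda_e\le2\|z\|_2^2+6N,\qquad
\lambda_o=2a^2\|z\|_2^2 .
\end{equation*}
Hence $\lambda_e-\lambda_o$ is positive at $a=1$ and negative at $a=k$. Its
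Lipschitz constant is at most $2^{\poly(N)}$, so bisection finds in polynomial
time a rational $a$ with $|\lambda_e-\lambda_o|\le\eps^2$.

Let $f,g\in\mathbb{R}^m$ be unit eigenvectors of $H$ for $\lambda_e,\lambda_o$,
supported on the even and the odd powers. Without the $O(\theta)$ terms, $H_o$
has rank one and $g_2=1/\|z\|_2$. The nonzero eigenvalues of $H_e$ are those of
a $2\times2$ Gram matrix with off-diagonal entry $\sqrt{12N}$, so they differ
by at least $2\sqrt{12N}$. Also $f\ge0$, and the first row of the eigenvalue
equation gives $\lambda_ef_1\ge2\|f\|_1\ge2$. Thus, for small $\theta$, the
eigenvalues $\lambda_e,\lambda_o$ exceed all others by at least one, and
$\alpha\equiv f_1g_2\ge2^{-\poly(N)}$.

\emph{The norm.}
The derivative of $v(x)v(x)^T$ at $y_j$ is $e_1e_2^T+e_2e_1^T+O(\theta)$. The
transversal with nodes $y_j+\eps s_jw_j$ therefore has
\begin{equation*}
CC^T=H+\eps\Delta(s)(e_1e_2^T+e_2e_1^T)+\eps\,O(\theta)+O(\eps^2).
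\end{equation*}
The compression of $e_1e_2^T+e_2e_1^T$ to the span of $f$ and $g$ has
eigenvalues $\pm\alpha$. Lemma~\ref{l_double} implies
\begin{equation}\label{e_rn}
\|C\|_2^2=\lambda_e+\eps\big(\alpha|\Delta(s)|+O(\theta)\big)+O(\eps^2).
\end{equation}

\emph{The volume.}
Write $\vol(C)=\Gamma\prod_{x<x'}(x'-x)$, with the product taken over the
selected nodes. The derivative of the logarithm of this product with respect to
$y_j$ is $\sum_{x\ne y_j}1/(y_j-x)$. At the base set, the two neighbors of
$y_j$ contribute $1/d-1/d_j$. By the definition of $d_j$, this cancels the
contribution of the other triples up to $O(d)$. The nodes $\pm a$ contribute
$O(\theta)$.

If $m=k$, then $\Gamma=1$. In general $\Gamma^2=\det(B^TB)\ge1$, where row $r$
of $B$ holds the coefficients of the remainder of the monomial of degree $r-1$
modulo $\omega$. So $\Gamma^2$ is a symmetric polynomial in the nodes, whose
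derivatives of order at most two are bounded by $2^{\poly(N)}$ on $[-k,k]^k$.
It does not change when all nodes are negated. These two symmetries force its
derivative with respect to a zero node to vanish at $(a,-a,0,\dots,0)$. At the
base set, the derivative of $\log\Gamma$ with respect to $y_j$ is therefore
$O(\theta)$.

Let $V_0$ be the volume of the base set. We have shown that every transversal
satisfies $\log\vol(C)=\log V_0+\eps(O(\theta)+O(d))+O(\eps^2)$. Together with
(\ref{e_rn}) this gives
\begin{equation*}
\log\rvol(C)=\log\frac{V_0}{\lambda_e^{k/2}}
-\frac{k\alpha\eps}{2\lambda_e}\big(|\Delta(s)|+e\big),
\qquad e=O(\theta)+O(d)+O(\eps),
\end{equation*}
which has the form (\ref{e_gap}). Any other subset contains a pair, so that
$\rvol(C)\le\vol(C)=O(\eps)$. In contrast, $V_0/\lambda_e^{k/2}$ has a lower
bound that does not depend on $\eps$.
\end{proof}

\section{Volume and S-optimality}\label{s_vol}
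For comparison, we record that the volume itself is easy to maximize. The proof
follows \cite{Emmerich}; see also \cite{Ishikawa}.

\begin{proposition}\label{p_vol}
For real Vandermonde matrices with $m=k$, volume and S-optimality can be
maximized in polynomial time.
\end{proposition}

\begin{proof}
Sort the nodes. Encode the selected indices $i_1<\dots<i_k$ by binary variables
$z_{a,t}$, $1\le t\le n-k$, where $z_{a,t}=1$ if and only if $i_a-a\ge t$. The
valid encodings are those with $z_{a,t+1}\le z_{a,t}\le z_{a+1,t}$.

Let $\psi$ equal $-\log$ above the smallest distance between two nodes, and
continue it by its tangent below. Then $\psi$ is convex, and
$-\log\vol(C)=\sum_{a<b}\psi(x_{i_b}-x_{i_a})$. Telescoping writes this as a
quadratic polynomial in the $z_{a,t}$. The products have the coefficients
\begin{equation*}
\psi(x_{j+1}-x_{i+1})+\psi(x_j-x_i)-\psi(x_{j+1}-x_i)-\psi(x_j-x_{i+1})\le0 .
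\end{equation*}
Minimizing such a polynomial under constraints of the form $z\le z'$ is a
minimum cut problem \cite{PR}. The column norms in $\sopt$ add only linear
terms. Since $\vol(C)$ and $\sopt(C)^{2k}$ are rational numbers of polynomial
length, it suffices to compute the logarithms to polynomially many bits.
\end{proof}

\section{Two-norm and Schatten $p$-norms}\label{s_norm}
For positive nodes, the $k$ smallest nodes minimize $\|C\|_2$, because the
two-norm is monotone on nonnegative matrices. We show that nodes of both signs
make the problem hard.

\begin{theorem}\label{t_norm}
Minimization of $\|C\|_2$, and of $\|C\|_{(p)}$ for $p>2$, is NP hard for real
Vandermonde matrices.
\end{theorem}

\begin{proof}
Take the integers $a_1,\dots,a_{2N}$ from Lemma~\ref{l_zero}, the nodes
$\eta a_j$ for a small parameter $\eta$, and $k=N$. Let $\tau$ be the sum of
the selected $a_j$. Lemma~\ref{l_flat}(a) gives
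\begin{equation*}
\|C\|_2^2=k+\eta^2\tau^2/k+O(\eta^4),\qquad
\|C\|_{(p)}^p=\|C\|_2^p+O(\eta^3).
\end{equation*}
Both have the form (\ref{e_gap}) with $D=\tau^2$.
\end{proof}

\section{Pseudo-inverse norms}\label{s_pinv}
We show that minimizing a norm of the barycentric weights is NP hard
(Sections \ref{s_q} and~\ref{s_inf}), and transfer this to the pseudo-inverse
(Section~\ref{s_dec}).

\subsection{Barycentric weights in the $q$-norm}\label{s_q}

\begin{theorem}\label{t_q}
Let $q>1$ be a fixed rational number. Selecting $k$ real nodes with minimal
$\|u\|_q$ is NP hard.
\end{theorem}

\begin{proof}
The small parameters are $d,\eps$. Let $k=3N$, $F\equiv\|u\|_q^q$, and
\begin{equation*}
R\equiv100W^2,\qquad \xi_j\equiv R^j,\qquad
\pi_j\equiv\prod_{l\ne j}|\xi_j-\xi_l|^3,\qquad 1\le j\le N .
\end{equation*}
Choose rational $r_j>0$ such that $\gamma_j\equiv(r_j^2\pi_j)^{-q}$ satisfies
$|\gamma_j/\xi_j^2-1|\le1/R$. The fixed nodes are $\xi_j\pm dr_j$. Between them
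we put, for the moment, one movable node
\begin{equation*}
y_j\equiv\xi_j+dr_jt_j,\qquad t\in Q\equiv[-\tfrac12,\tfrac12]^N .
\end{equation*}

\emph{The weights.}
In triple $j$, the distances between the nodes are $dr_j(1+t_j)$, $dr_j(1-t_j)$
and $2dr_j$. The distances from any one of them to the nodes of the other
triples have the product $\pi_j+O(d)$. Hence, uniformly on $Q$,
\begin{equation*}
d^{2q}F(t)=\sum_{j=1}^N\gamma_j\,\phi(t_j)+O(d),\qquad
\phi(t)\equiv(1-t^2)^{-q}+(2+2t)^{-q}+(2-2t)^{-q},
\end{equation*}
where the first term of $\phi$ belongs to $y_j$. We have
$\phi(t)\ge\phi(0)+t^2$ and $\gamma_j\ge1$. Thus every $t\in Q$ with
$F(t)\le F(0)+1$ satisfies $\|t\|_2^2=O(d)$. Such a $t$ lies in $\tfrac12Q$,
and the weight $u_j$ of its node $y_j$ satisfies
\begin{equation}\label{e_uj}
d^{2q}|u_j|^q=\gamma_j+O(d).
\end{equation}

\emph{A critical point.}
The order of the nodes is constant on $Q$, so each term $-\log|x-x'|$ is convex
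in $t$. Hence $F$ is a sum of exponentials of convex functions, and is convex.
It can be evaluated to any accuracy in polynomial time, and its derivatives on
$Q$ are at most exponentially large. The ellipsoid method
\cite[Section 4.3]{GLS} therefore finds in polynomial time a rational
$\hat t\in Q$ with $F(\hat t)\le\min_QF+\eps^4$.

By the previous step, $\hat t\in\frac12Q$. A step of length $\eps^2$ against the
gradient stays in $Q$ and lowers $F$ by
$\eps^2\|\nabla F(\hat t)\|_2-O(\eps^4)$. This is at most $\eps^4$, so
$\nabla F(\hat t)=O(\eps^2)$. From now on the $y_j$ are the nodes for $\hat t$.
Lemma~\ref{l_id} and (\ref{e_uj}) give, for $i\ne j$,
\begin{equation*}
\frac{\partial^2F}{\partial y_i\,\partial y_j}
=\frac{q(q-1)}{d^{2q}}
\left(\frac{\gamma_i+\gamma_j}{(\xi_i-\xi_j)^2}+O(d)\right)+O(\eps^2).
\end{equation*}

\emph{The instance.}
Replace each $y_j$ with the pair $y_j\pm\eps w_j$, and expand $F$ for a
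transversal to second order. The linear terms and the remainder are
$O(\eps^3)$. The pure second derivatives contribute a term that does not depend
on $s$, because $s_j^2=1$. Lemma~\ref{l_geo} evaluates the mixed terms.
Altogether,
\begin{equation*}
F=\beta_0+\frac{q(q-1)\eps^2}{2d^{2q}}\big(\Delta(s)^2+e\big),\qquad
|e|\le\tfrac1{20}+O(d)+O(\eps),
\end{equation*}
where $\beta_0=F(\hat t)+O(\eps^2)$ does not depend on $s$. This has the form
(\ref{e_gap}).

Any other subset contains two nodes at distance at most $2\eps W$, and all
distances are at most $2R^N$. Hence $\|u\|_q\ge(2\eps W)^{-1}(2R^N)^{-k}$, which
for small $\eps$ exceeds the value of every transversal.
\end{proof}

\subsection{Barycentric weights in the infinity norm}\label{s_inf}

\begin{theorem}\label{t_inf}
Selecting $k$ real nodes with minimal $\|u\|_\infty$ is NP hard.
\end{theorem}

\begin{proof}
The small parameters are $\theta,d,\eps$. Let $k=N+4$. The fixed nodes are
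$\pm1$ and $\pm(1+d)$. The pairs are $y_j\pm\eps w_j$, where
$y_j\equiv\theta(2j-N-1)$.

For $\eps=0$ the set of nodes is symmetric about zero. Let $u^0$ be its vector
of weights. The weights of the fixed nodes grow like $1/d$, while those of the
$y_j$ stay bounded as $d\to0$. So for small $d$ and $\eps$, the largest weight
of a transversal belongs to a fixed node $x$. There
\begin{equation*}
|u_x|=|u_x^0|\prod_{j=1}^N\Big(1-\frac{\eps s_jw_j}{x-y_j}\Big)^{-1},\qquad
\frac1{x-y_j}=\operatorname{sign}(x)+O(\theta)+O(d).
\end{equation*}
Since $|u_x^0|=|u_{-x}^0|$, we obtain
$\|u\|_\infty=\|u^0\|_\infty\big(1+\eps(|\Delta(s)|+e)\big)$ with
$e=O(\theta)+O(d)+O(\eps)$. Any other subset contains a pair, and has
$\|u\|_\infty\ge(2\eps W)^{-1}3^{-k}$.
\end{proof}

\subsection{Decision problems}\label{s_dec}

\begin{theorem}\label{t_pinv}
For Vandermonde matrices with nodes in $(0,1)$, minimization of
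$\|C^\dagger\|_2$, $\|C^\dagger\|_F$ and $\|C^\dagger\|_{(p)}$ is NP hard. For
$m=k$, so is minimization of $\|C^{-1}\|_q$, for every fixed rational $q>1$ and
for $q=\infty$.
\end{theorem}

\begin{proof}
Take the instance from Theorem~\ref{t_q} or~\ref{t_inf}, with $q=2$ for the
first three norms. Translate the nodes so that they are positive, which does
not change $u$. Then multiply them by a last small parameter $\eta$. By
Lemma~\ref{l_flat}(b), the criterion equals $\eta^{1-k}(\|u\|_q+O(\eta))$ for
every subset. Hence the gap persists for small $\eta$.
\end{proof}

\begin{remark}
Consider fitting a polynomial of degree less than $k$, in the monomial basis,
from $k$ observations at points chosen from a finite subset of $(0,1)$. The
information matrix is $CC^T$ with $m=k$. An A-optimal design minimizes
$\|C^{-1}\|_F$, and an E-optimal design minimizes $\|C^{-1}\|_2$. Both are NP
hard to find, whereas Proposition~\ref{p_vol} finds a D-optimal design.
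\end{remark}

\section{Condition numbers}\label{s_cond}
We show that condition number minimization is NP hard (Section~\ref{s_c1}),
with the exception of the one-norm for positive nodes (Section~\ref{s_c2}).

\subsection{Decision problems}\label{s_c1}

\begin{theorem}\label{t_cond}
For Vandermonde matrices with nodes in $(0,1)$, minimization of $\kappa_2$,
$\kappa_F$, $\kappa_{(p)}$, $\kappa_D$ and $\kappa_{D,p}$ is NP hard. For
$m=k$, so is minimization of $\kappa_q$, for every fixed rational $q>1$ and for
$q=\infty$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{t_pinv}, every submatrix equals
$e_1\mathbf{1}^T+O(\eta)$, where $\mathbf{1}$ is the vector of ones. So each
condition number equals $\eta^{1-k}(\|u\|_q+O(\eta))$, times a factor that does
not depend on the subset.
\end{proof}

\begin{remark}
Normalizing the columns of these instances multiplies each column by
$1+O(\eta^2)$. Thus Theorems \ref{t_pinv} and~\ref{t_cond}, as well as
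Theorem~\ref{t_res} below, also hold for unit-norm columns.

For $m=k$, Theorems \ref{t_pinv} and~\ref{t_cond} hold for nodes on the complex
unit circle too. Replace $\eta x$ by
$(1+\mathrm{i}\eta x)/(1-\mathrm{i}\eta x)=1+2\mathrm{i}\eta x+O(\eta^2)$. Then
$C=\mathbf{1}\mathbf{1}^T+O(\eta)$. The Lagrange polynomials give
$(2\mathrm{i}\eta)^{k-1}C^{-1}=uh^T+O(\eta)$, where $h$ holds the coefficients
of $(z-1)^{k-1}$ and does not depend on the subset.
\end{remark}

\subsection{The one-norm}\label{s_c2}
The factor $q-1$ in Lemma~\ref{l_id} vanishes at $q=1$, and the problem indeed
becomes easy. The proof is the classical argument for the extremal coefficients
of Chebyshev polynomials \cite{Rivlin}.

\begin{proposition}\label{p_one}
For positive nodes and $m=k$, both $\|C^{-1}\|_1$ and $\kappa_1(C)$ can be
minimized in polynomial time.
\end{proposition}

\begin{proof}
A linear program yields the monic polynomial $T$ of degree $k-1$ that minimizes
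$M\equiv\max_j|T(x_j)|$. By the alternation theorem, $T$ takes the values
$\pm M$ with alternating signs on a set $S_*$ of $k$ nodes.

For any $S$, the rows of $C^{-1}$ hold the coefficients of the Lagrange
polynomials $l_x$, and $T=\sum_{x\in S}T(x)l_x$. Hence the coefficient of
$z^{r-1}$ in $T$ has modulus at most $M\|C^{-1}e_r\|_1$. For positive nodes,
every column of $C^{-1}$ alternates in sign, so equality holds for $S_*$. Thus
$S_*$ minimizes all absolute column sums of $C^{-1}$ at once.

The norm $\|C\|_1$ is an increasing function of the largest selected node. To
minimize $\kappa_1$, compute $S_*$ for the $j$ smallest nodes, for each
$k\le j\le n$, and keep the best result.
\end{proof}

\section{Stable rank}\label{s_sr}
We show that the stable ranks are hard to maximize, by placing the nodes near
$1$ and $-1$.

\begin{theorem}\label{t_sr}
For every fixed integer $p\ge2$, maximization of $\sr_{(p)}$ is NP hard for
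real Vandermonde matrices.
\end{theorem}

\begin{proof}
Let $k=2N$ and let $\eps$ be small. The nodes are $1+\eps a_j$ for the $2N$
integers from Lemma~\ref{l_zero}, and $-1+\eps(2j-N-1)$ for $1\le j\le N$.
Since $m$ is even, the vectors $v_\pm\equiv v(\pm1)$ are orthogonal, with
squared norm $m$.

Suppose that $k_+$ positive and $k_-\le N$ negative nodes are selected. If
$k_-<N$, then
\begin{equation*}
\sr_{(p)}(C)=1+(k_-/k_+)^{p/2}+O(\eps)\le2-\tfrac2{N+1}+O(\eps).
\end{equation*}
Otherwise $k_+=k_-=N$. The offsets of the negative nodes sum to zero. With
$\tau$ the sum of the selected $a_j$,
\begin{equation*}
CC^T=N(v_+v_+^T+v_-v_-^T)+\eps\tau\big(v'(1)v_+^T+v_+v'(1)^T\big)+O(\eps^2).
\end{equation*}
In the basis $v_\pm/\sqrt m$, the second term compresses to
\begin{equation*}
\eps\tau m\begin{bmatrix}m-1&-1/2\\-1/2&0\end{bmatrix}.
\end{equation*}
By Lemma~\ref{l_double}, the two largest eigenvalues of $CC^T$ are
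$Nm+O(\eps)$, and they differ by $\eps|\tau|m\sqrt{(m-1)^2+1}+O(\eps^2)$. The
others are $O(\eps^2)$, because $C$ is within $O(\eps)$ of a matrix of rank
two. Hence
\begin{equation*}
\sr_{(p)}(C)=2-\frac{p\sqrt{(m-1)^2+1}}{2N}\,\eps|\tau|+O(\eps^2),
\end{equation*}
which has the form (\ref{e_gap}) with $D=|\tau|$.
\end{proof}

\section{Residuals}\label{s_res}
We show that residual minimization is NP hard. The mixed second derivatives
have the same form as in Section~\ref{s_q}, and here Hermite interpolation
produces the critical point.

\begin{theorem}\label{t_res}
Let $c\ge2$. Minimization of $\rho_2$ and of $\rho_F$ is NP hard for
Vandermonde matrices with nodes in $(0,1)$.
\end{theorem}

\begin{proof}
We first produce a gap for $\sum_{j=1}^n\omega(x_j)^2$, with small parameters
$d,\eps$. Let $k=3N$, $R\equiv100W^2$, $\xi_j\equiv R^j$,
$\gamma_j\equiv\xi_j^2$ and $g(z)\equiv\prod_{j=1}^N(z-\xi_j)$. For a
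polynomial $h$ of degree at most $2N-1$, put $\chi\equiv h-g^2/d^2$ and
\begin{equation*}
F(t)\equiv\sum_{i=1}^Nf_i(t),\qquad
f_i(t)\equiv w_i^2\,\chi(\xi_i+t_i)^2\prod_{j\ne i}(\xi_i-\xi_j+t_i+t_j)^2 .
\end{equation*}

\emph{A critical point.}
Let $M_i\equiv\sum_{l\ne i}\gamma_l/(\xi_i-\xi_l)$, and define $h$ by the
interpolation conditions
\begin{equation*}
h(\xi_i)=\frac{\xi_i}{w_i|g'(\xi_i)|},\qquad
\frac{h'(\xi_i)}{h(\xi_i)}=\frac{M_i}{\gamma_i}-\sum_{j\ne i}\frac1{\xi_i-\xi_j}.
\end{equation*}
The polynomials $\chi$ and $h$ have the same values and first derivatives at
the $\xi_i$. Hence $f_i(0)=\gamma_i$ and $\partial_if_i(0)=2M_i$. For $j\ne i$
we have $\partial_jf_i=2f_i/(\xi_i-\xi_j+t_i+t_j)$. It follows that
$\nabla F(0)=0$.

Now let $i\ne j$ and $\xi_{ij}\equiv\xi_i-\xi_j$. At $t=0$,
\begin{gather*}
\partial_i\partial_jf_i=\frac{4M_i}{\xi_{ij}}-\frac{2\gamma_i}{\xi_{ij}^2},\qquad
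\partial_i\partial_jf_j=-\frac{4M_j}{\xi_{ij}}-\frac{2\gamma_j}{\xi_{ij}^2},\\
\sum_{l\ne i,j}\partial_i\partial_jf_l
=\sum_{l\ne i,j}\frac{4\gamma_l}{(\xi_l-\xi_i)(\xi_l-\xi_j)}
=\frac{4(M_j-M_i)}{\xi_{ij}}+\frac{4(\gamma_i+\gamma_j)}{\xi_{ij}^2},
\end{gather*}
where the last step uses partial fractions. Adding up gives
\begin{equation}\label{e_rh}
\partial_i\partial_jF(0)=2(\gamma_i+\gamma_j)/(\xi_i-\xi_j)^2 .
\end{equation}

\emph{The instance.}
The polynomial $\chi$ has degree $2N$ and is positive at each $\xi_i$. For
small $d$ it is negative at each $\xi_i\pm1$. So it has one root in each of the
intervals $(\xi_i-1,\xi_i)$ and $(\xi_i,\xi_i+1)$. These roots have distance at
least $h(\xi_i)/\max_{|z-\xi_i|\le1}|\chi'(z)|$ from $\xi_i$. The fixed nodes
are rational approximations to the roots with error at most $\eps^3$, found by
bisection. Their monic polynomial is $-d^2\chi+O(\eps^3)$. The pairs are
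$\xi_j\pm\eps w_j$.

Let $t_j\equiv\eps s_jw_j$. The transversal that contains the nodes $\xi_j-t_j$
omits exactly the nodes $\xi_i+t_i$. Hence
\begin{equation*}
\sum_{j=1}^n\omega(x_j)^2=4\eps^2d^4\big(F(t)+O(\eps^3)\big)
=\beta_0+4\eps^4d^4\big(\Delta(s)^2+e\big),\qquad |e|\le\tfrac1{20}+O(\eps),
\end{equation*}
by Taylor's theorem, (\ref{e_rh}) and Lemma~\ref{l_geo}. Here $\beta_0=O(\eps^2)$
does not depend on $s$. Any other subset misses a group. At a node of that
group, $|\omega|$ is at least the $k$th power of the smallest distance between
groups, and this has a lower bound that does not depend on $\eps$.

Finally, multiply all nodes, which are positive, by a small parameter $\eta$,
and apply Lemma~\ref{l_flat}(c).
\end{proof}

\section{A quasi-polynomial time approximation scheme}\label{s_apx}
We express the criteria through logarithmic potentials (Section~\ref{s_sig}),
and compute a short list of subsets that represents all others
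(Section~\ref{s_dp}). The method combines the compression of far fields from
the fast multipole method \cite{GR} with the pruning of lists from
approximation schemes for knapsack problems \cite{IK}. In this section
$O(\cdot)$ has its usual meaning, $\eps$ is the target accuracy, and $L\ge n$
is the bit length of the input.

\begin{theorem}\label{t_apx}
Let $m=k$, let $p\ge2$ be fixed, and let $0<\eps<1/2$. In time
$\exp(O(\log^3(L/\eps)))$ one can compute a list of $k$-column submatrices of a
real Vandermonde matrix with the following property. For every $k$-column
submatrix $C$, some member of the list has the same values of
\begin{equation*}
\vol(C),\quad\|C\|_2^k,\quad\|C\|_F,\quad\|C\|_{(p)},\quad
\|C^{-1}\|_2,\quad\|C^{-1}\|_F,\quad\|C^{-1}\|_{(p)}
\end{equation*}
up to factors of $1+\eps$. Consequently these norms, the condition numbers and
stable ranks formed from them, and the relative volume can be optimized within
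$1+\eps$ in time of the same order.
\end{theorem}

Thus, if it were NP hard to approximate one of these criteria within
$1+1/\poly(L)$, then every problem in NP could be solved in quasi-polynomial
time. Short of that, the inapproximability thresholds in \cite{IS} do not carry
over to Vandermonde matrices with $m=k$.

\subsection{Signatures}\label{s_sig}
The \emph{potential} of a set $T$ of nodes is
$P_T(y)\equiv\sum_{x\in T,\,x\ne y}\log|y-x|$.

Let $z_1,\dots,z_k$ be the roots of $z^k=\mathrm{i}$. From
$2=|z_r^k-\bar z_s^k|\le k|z_r-\bar z_s|$ we get $|z_r-\bar z_s|\ge2/k$, and in
particular $|\operatorname{Im}z_r|\ge1/k$. For real $x$ this implies
\begin{equation}\label{e_z}
\frac{1+x^2}{2k^2}\le|z_r-x|^2\le2(1+x^2).
\end{equation}
The function $\phi_r(x)\equiv(1+xz_r)/(x-z_r)$ therefore satisfies
$|\phi_r|\le2k$. For positive weights $\mu$ on a set of nodes, define the
$k\times k$ positive semidefinite matrix $K(\mu)$ by
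\begin{equation}\label{e_K}
K(\mu)_{rs}\equiv\sum_x\frac{\mu(x)(1+x^2)}{(z_r-x)(\bar z_s-x)}
=\sum_x\mu(x)\,\frac{\phi_r(x)-\overline{\phi_s(x)}}{z_r-\bar z_s}.
\end{equation}

The matrix $k^{-1/2}(z_r^{j-1})$ is unitary. It maps the transposed rows of
$C^{-1}$ to the vectors with entries
$k^{-1/2}\omega(z_r)/((z_r-x)\omega'(x))$. Its complex conjugate maps $v(x)$ to
the vector with entries $k^{-1/2}(1+\mathrm{i}x^k)z_r/(z_r-x)$. Hence the
squared singular values of $C$ and of $C^{-1}$ are the eigenvalues of
\begin{equation}\label{e_sv}
\tfrac1kK(\nu)\qquad\text{and}\qquad\tfrac1k\,\Omega K(\mu)\Omega,
\end{equation}
respectively, where $\Omega\equiv\diag(e^{P_S(z_r)})$ and, for $x\in S$,
\begin{equation*}
\nu(x)\equiv\frac{1+x^{2k}}{1+x^2},\qquad
\mu(x)\equiv\frac{e^{-2P_S(x)}}{1+x^2}.
\end{equation*}

Split the sorted nodes at a largest gap, and continue recursively down to
single nodes. We call the resulting $2n-1$ sets \emph{clusters}. No gap inside
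a cluster is longer than a gap that bounds it. So if a cluster has extreme
nodes $a\le b$, then
\begin{equation}\label{e_sep}
\dist(y,[a,b])\ge(b-a)/n\qquad\text{for all nodes $y$ outside the cluster.}
\end{equation}
A \emph{field} on a cluster $X$ is the restriction to $X$ of $P_Y$, for some set
$Y$ of nodes outside $X$.

Let $\Phi$ consist of the positive functions $1$, $3k+\operatorname{Re}\phi_r$
and $3k+\operatorname{Im}\phi_r$, $1\le r\le k$. The \emph{signature} of a
nonempty $T\subset X$ in the field $g$ is the real vector with the following
entries:
\begin{enumerate}
\item[(i)] the size $|T|$;
\item[(ii)] $P_T(y)$, for $y=z_1,\dots,z_k$ and for all nodes $y\notin X$;
\item[(iii)] $\frac12\sum_{x\in T}P_T(x)$, which is $\log\vol(C)$ when $|T|=k$;
\item[(iv)] for each $\phi\in\Phi$, the two numbers
\begin{equation*}
\log\sum_{x\in T}\nu(x)\phi(x)\qquad\text{and}\qquad
\log\sum_{x\in T}\frac{e^{-2g(x)-2P_T(x)}}{1+x^2}\,\phi(x).
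\end{equation*}
\end{enumerate}
Distances between fields, and between signatures, are taken in the maximum
norm. By Lemma~\ref{l_count}, only quasi-polynomially many of them can be
pairwise far apart.

\subsection{Proof of Theorem~\ref{t_apx}}\label{s_dp}
Let $0<\delta<1$. To \emph{prune} a list of vectors at level $\delta$, compute
them with error at most $\delta/8$, scan the list, and discard each vector whose
computed distance to a retained one is at most $3\delta/4$. Every discarded
vector is then within $\delta$ of a retained one, and the retained ones are
more than $\delta/2$ apart.

\emph{The algorithm.}
For each cluster $X$, build a list $\mathcal N_X$ of fields as follows. Start
with the zero field. For each node $y\notin X$ in turn, add to the list all
functions $g+\log|\cdot-y|$ with $g$ in the list, and prune at level $\delta/n$.
At the end, every field on $X$ is within $\delta$ of a member of $\mathcal N_X$.

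Next build a list $\mathcal F(X,g)$ of subsets of $X$ for each
$g\in\mathcal N_X$. For a single node, it contains both subsets. If $X$ splits
into $X_1$ and $X_2$, form all unions of a set from some list of $X_1$ with a
set from some list of $X_2$. Prune them at level $\delta$, according to their
signatures in the field $g$. The empty set is always retained. The output
consists of the sets of size $k$ in the list for the cluster of all nodes,
whose only field is zero.

By Lemma~\ref{l_count}, every list has length $\exp(O(\log^3(L/\delta)))$. The
running time has the same form.

\emph{The error.}
We claim that for every $g\in\mathcal N_X$ and every $T\subset X$ there is
$T'\in\mathcal F(X,g)$ with $|T'|=|T|$, such that the entries (ii) differ by at
most $(|X|-1)\delta$, and the entries (iii) and (iv) by at most
$8n^2(|X|-1)\delta$.

This is clear for a single node. Otherwise let $T_j\equiv T\cap X_j$. The
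function $g+P_{T_2}$ is a field on $X_1$, so it is within $\delta$ of some
$g_1\in\mathcal N_{X_1}$. Choose $g_2$ likewise. Let
$T_j'\in\mathcal F(X_j,g_j)$ be given by induction, and compare $T$ with
$T_1'\cup T_2'$.
\begin{itemize}
\item The entries (ii) are additive, so they change by at most $(|X|-2)\delta$.
\item The entry (iii) is the sum of the entries for $T_1$ and $T_2$ and of the
cross term $\sum_{x\in T_1}P_{T_2}(x)=\sum_{x\in T_2}P_{T_1}(x)$. Replacing
first $T_2$ and then $T_1$ changes the cross term by at most $n^2\delta$.
\item Each sum in (iv) has a nonnegative part from $X_1$ and one from $X_2$. On
$X_1$, both $g+P_{T_2}$ and $g+P_{T_2'}$ are within $n\delta$ of $g_1$. So the
logarithm of the first part, if $T_1\ne\emptyset$, changes by at most
$4n\delta+8n^2(|X_1|-1)\delta$. The same holds for the second part. The
logarithm of the sum changes by at most the larger of the two bounds.
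\end{itemize}
Pruning adds at most $\delta$ to each error, and it preserves the size because
$\delta<1$. This proves the claim.

\emph{The criteria.}
Hence every set $S$ of size $k$ has a representative $S'$ in the output whose
signature is within $\delta'\equiv8n^3\delta$ of its own. Let
$M\equiv\sum_{x\in S}\mu(x)$. When we pass from $S$ to $S'$, the volume, the
entries of $\Omega$, and $M$ change by factors $1+O(\delta')$. Each sum
$\sum_x\mu(x)\phi_r(x)$ changes by $O(k\delta')M$. By (\ref{e_K}), the matrix
$K(\mu)$ changes by $O(k^3\delta')M$ in the two-norm.

By (\ref{e_z}), the diagonal entries of $K(\mu)$ lie between $M/2$ and $2k^2M$.
Thus $\|K(\mu)\|_2\le2k^3M$ and
$\|\Omega K(\mu)\Omega\|_2\ge\|\Omega\|_2^2M/2$. It follows that
$\Omega K(\mu)\Omega$ changes by $O(k^3\delta')$ times its two-norm. The same
argument applies to $K(\nu)$, with $\Omega$ replaced by $I$. By (\ref{e_sv}) and
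Weyl's inequality, every quantity in the theorem changes by a factor
$1+O(k^5\delta')$. It suffices to let $\delta$ be a small constant times
$\eps/n^8$. \qed

\section{Auxiliary results}\label{s_aux}
We derive expansions for nodes near zero (Section~\ref{s_a1}), an identity for
barycentric weights (Section~\ref{s_a2}), two encodings of Partition
(Section~\ref{s_a3}), a perturbation bound (Section~\ref{s_a4}), and a count of
fields and signatures (Section~\ref{s_a5}).

\subsection{Nodes near zero}\label{s_a1}
The following expansions are of the kind known for flat limits of kernel
matrices \cite{BU}.

\begin{lemma}\label{l_flat}
Let $A$ have the nodes $\eta x_1,\dots,\eta x_n$ for a small parameter $\eta$.
Let $k\ge2$, and let $S$, $\omega$ and $u$ refer to the unscaled nodes $x_j$.
\begin{enumerate}
\item[(a)] $\|C\|_2^2=k+\eta^2(\sum_{x\in S}x)^2/k+O(\eta^4)$ and
$\sigma_2(C)=O(\eta)$.
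\item[(b)] $\|C^\dagger\|_2$, $\|C^\dagger\|_F$ and $\|C^\dagger\|_{(p)}$ equal
$\eta^{1-k}(\|u\|_2+O(\eta))$. If $m=k$, then
$\|C^{-1}\|_q=\eta^{1-k}(\|u\|_q+O(\eta))$.
\item[(c)] If $m>k$, then $\rho_2(C)$ and $\rho_F(C)$ equal
$\eta^k\big((\sum_j\omega(x_j)^2)^{1/2}+O(\eta)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $x_S$ the vector of selected nodes,
$C^TC=\mathbf{1}\mathbf{1}^T+\eta^2x_Sx_S^T+O(\eta^4)$. Apply first order
perturbation theory to the simple eigenvalue $k$, and Weyl's inequality to the
others.

(b) Let $C_0$ consist of the first $k$ rows of $C$. Then
$C_0=\diag(1,\eta,\dots,\eta^{k-1})V$, where $V$ is the square Vandermonde
matrix of $S$. The last column of $V^{-1}$ holds the leading coefficients of
the Lagrange polynomials, and equals $u$. Hence
$\eta^{k-1}C_0^{-1}=ue_k^T+O(\eta)$. The remaining rows of $C$ are $O(\eta^k)$,
so
\begin{equation}\label{e_E}
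C=\begin{bmatrix}I\\E\end{bmatrix}C_0,\qquad E=O(\eta).
\end{equation}
Thus the singular values of $C$ and $C_0$ agree up to factors $1+O(\eta^2)$.

(c) Let $Y$ be such that the first $k$ rows of $A-CY$ vanish. This matrix
performs Lagrange interpolation on $S$ and does not depend on $\eta$. The
interpolation error of $z^k$ is $\omega(z)$. So row $k+1$ of $A-CY$ has the
entries $\eta^k\omega(x_j)$, and all later rows are $O(\eta^{k+1})$. By
(\ref{e_E}), $I-CC^\dagger=\diag(0_k,I_{m-k})+O(\eta)$. Now use
$(I-CC^\dagger)A=(I-CC^\dagger)(A-CY)$.
\end{proof}

\subsection{An identity for barycentric weights}\label{s_a2}
Without its last term, the next identity is the classical
Euler--Poisson--Darboux equation. At a critical point, only the last term
survives.

\begin{lemma}\label{l_id}
Let $u_1,\dots,u_k$ be the barycentric weights of distinct real nodes
$x_1,\dots,x_k$, and let $F\equiv\sum_l|u_l|^q$. For $i\ne j$,
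\begin{equation*}
\partial_i\partial_jF=q\,\frac{\partial_iF-\partial_jF}{x_i-x_j}
+q(q-1)\,\frac{|u_i|^q+|u_j|^q}{(x_i-x_j)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $f\equiv|u_l|^q$, so that $\partial_jf=qf/(x_l-x_j)$ for $j\ne l$. If
$l\notin\{i,j\}$, then
\begin{equation*}
\partial_i\partial_jf=\frac{q^2f}{(x_l-x_i)(x_l-x_j)}
=q\,\frac{\partial_if-\partial_jf}{x_i-x_j}.
\end{equation*}
If $l=i$, then
\begin{equation*}
\partial_i\partial_jf=\frac{q\,\partial_if}{x_i-x_j}-\frac{qf}{(x_i-x_j)^2}
=q\,\frac{\partial_if-\partial_jf}{x_i-x_j}+\frac{q(q-1)f}{(x_i-x_j)^2}.
\end{equation*}
The case $l=j$ is symmetric. Sum over $l$.
\end{proof}

\subsection{Encodings of Partition}\label{s_a3}

\begin{lemma}\label{l_geo}
Let $R=100W^2$, $\xi_j=R^j$ and $|\gamma_j/\xi_j^2-1|\le1/R$. For every sign
vector $s$,
\begin{equation*}
\sum_{i<j}2s_is_jw_iw_j\,\frac{\gamma_i+\gamma_j}{(\xi_i-\xi_j)^2}
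=\Delta(s)^2-\sum_jw_j^2+e,\qquad|e|\le\tfrac1{20}.
\end{equation*}
\end{lemma}

\begin{proof}
With $r\equiv\xi_i/\xi_j\le1/R$ we have
$(\xi_i^2+\xi_j^2)/(\xi_i-\xi_j)^2=1+2r/(1-r)^2\in[1,1+3/R]$. So each quotient
in the sum is within $5/R$ of one, and $|e|\le5W^2/R$.
\end{proof}

\begin{lemma}\label{l_zero}
One can compute distinct integers $a_1,\dots,a_{2N}$ in polynomial time, such
that $N$ of them sum to zero if and only if the Partition instance is true.
\end{lemma}

\begin{proof}
Let $B\equiv W+1$, and take the integers $N(3^jB\pm w_j)-B\sum_{l=1}^N3^l$ for
$1\le j\le N$. Suppose that $N$ of them are chosen, $n_j\in\{0,1,2\}$ of them
with index $j$. Their sum is $N$ times
\begin{equation*}
B\sum_j(n_j-1)3^j+\sum_{j:\,n_j=1}s_jw_j .
\end{equation*}
The second term has modulus less than $B$, so the total vanishes if and only if
both terms do. The first term vanishes if and only if all $n_j$ equal one.
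\end{proof}

\subsection{Splitting of a double eigenvalue}\label{s_a4}

\begin{lemma}\label{l_double}
Let $H$ and $E$ be symmetric with $\|E\|_2\le1/4$. Suppose that the two largest
eigenvalues of $H$ exceed all others by at least one, and let the columns of
$U$ be orthonormal eigenvectors for them. Then the two largest eigenvalues of
$H+E$ are within $2\|E\|_2^2$ of those of $U^T(H+E)U$.
\end{lemma}

\begin{proof}
The ordered eigenvalues of a symmetric $2\times2$ block matrix differ from those
of its block diagonal part by at most the squared two-norm of the off-diagonal
block, divided by the distance between the spectra of the diagonal blocks
\cite{LiLi}. For $H+E$ in an eigenbasis of $H$, this distance is at least $1/2$,
and the off-diagonal block has norm at most $\|E\|_2$.
\end{proof}

\subsection{Counting fields and signatures}\label{s_a5}
We use the notation of Section~\ref{s_apx}.

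\begin{lemma}\label{l_count}
Let $X$ be a cluster and $0<\delta<1/2$. The fields on $X$ can be divided into
$\exp(O(\log^3(L/\delta)))$ classes of diameter at most $\delta$. So can the
signatures of the nonempty subsets of $X$ in any one field.
\end{lemma}

\begin{proof}
A real harmonic function that is bounded by $B$ on the unit disc equals
$\operatorname{Re}\sum_jc_j\zeta^j$ with $|c_j|\le2B$. On $|\zeta|\le1/2$ it is
determined to within $\delta$ by its first $O(\log(B/\delta))$ coefficients,
rounded to a grid of width $\delta/16$. Consider now $O(\log n)$ discs, and the
functions that are harmonic and bounded by $\poly(L)$ on the concentric discs
of twice the radius. On the union of the discs, these functions fall into
$\exp(O(\log n\log^2(L/\delta)))$ classes of diameter at most $\delta$.

We apply this a constant number of times, and take the common refinement of the
classes. A scalar bounded by $\poly(L)$ needs only $\poly(L)/\delta$ classes.
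This covers $|T|$, the entry (iii), the entries (iv) with $\phi=1$, and the
fields on a single node. A single node has only one nonempty subset. So let $X$
have extreme nodes $a<b$, and let $\gamma\equiv(b-a)/n\ge2^{-O(L)}$.
\begin{itemize}
\item \emph{Fields.} Cover $[a,b]$ by $O(\log n)$ discs with centers
$x\in[a,b]$ and radii $(\gamma+\dist(x,\{a,b\}))/4$. By (\ref{e_sep}), the
doubled discs have distance at least $\gamma/2$ from all nodes outside $X$. So
$P_Y$ is harmonic and bounded by $\poly(L)$ on them.
\item \emph{Entries (ii) at nodes.} Cover the real $y$ with
$\gamma\le\dist(y,[a,b])\le4(b-a)$ by $O(\log n)$ discs, with centers $y$ in
this set and radii $\dist(y,[a,b])/4$. For the remaining nodes put
$\zeta\equiv2(b-a)/(y-a)$, so that $|\zeta|\le1/2$. The function
$P_T(y)-|T|\log|y-a|$ is harmonic in $\zeta$ and bounded by $n$ on the unit
disc.
\item \emph{Entries (ii) at the $z_r$.} Cover the points of the unit circle
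with $|\operatorname{Im}z|\ge1/k$ by $O(\log n)$ discs, with centers $z$ in this
set and radii $|\operatorname{Im}z|/4$. The doubled discs have distance at least
$1/(2k)$ from the real line.
\item \emph{Entries (iv) with $\phi\ne1$.} After subtracting the entry for
$\phi=1$, such an entry is $\log(3k+\operatorname{Re}h(z_r))$ or
$\log(3k+\operatorname{Im}h(z_r))$. Here $h(z)$ is a weighted average over
$x\in T$ of $(1+xz)/(x-z)=z+(1+z^2)/(x-z)$. This function is analytic and
$O(k)$ on the doubled discs of the previous item. Since $|h(z_r)|\le2k$, taking
the logarithm does not increase distances. \qedhere
\end{itemize}
\end{proof}

\end{document}
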